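# Instance-Optimal Scaling Laws for Learning High-Dimensional Markov Forest Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a discrete forest-structured graphical model with $d$ nodes and $k$ edges from $n$ i.i.d. samples. Tan, Anandkumar and Willsky showed that $n>\max\{C_1\log d,\,C_2\log k,\,(2\log(d-k))^{1+\delta}\}$ suffices. We replace the two terms involving $d$ by the optimal sample size for the model at hand, including its leading constant. Suppose that an oracle that knows the model up to the labeling of the nodes recovers the forest from $\tilde n$ samples. Then a single estimator, which knows nothing about the model, recovers it from $\max\{(1+\epsilon)\tilde n,\,C\log k\}$ samples. The second term cannot be deleted for any estimator, but it disappears if $o(k)$ errors are allowed. When $k$ is proportional to $d$, we also give an explicit threshold for each edge, attain it in nearly quadratic time, and prove a matching converse for every model, up to $o(k)$ exceptional edges. The achievability results use a nondegeneracy condition at nodes of large degree, which is automatic for binary variables.

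**Keywords:** Graphical models, Forest distributions, Structural consistency, Instance optimality, Method of types.

## 1. Introduction

Forest-structured graphical models are useful when variables far outnumber samples, because they have few parameters and can be fitted from pairwise statistics. Tan, Anandkumar and Willsky (2010, 2011) analyzed CLThres, which removes the edges of small empirical mutual information from the tree of Chow and Liu (1968). They assumed lower bounds on the edge mutual informations and on the pairwise probabilities. For any $\delta>0$, they proved that CLThres with a suitable threshold is consistent if

$$n>\max\{C_1\log d,\ C_2\log k,\ (2\log(d-k))^{1+\delta}\}. \tag{1}$$

Removing $\delta$ from (1) is routine. The harder issue is the constant multiplying $\log d$. Even the best worst-case constant can exceed the needs of a particular model by an arbitrarily large factor. We therefore ask whether one algorithm can learn every forest model from as few samples as a method designed for that model.

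### 1.1 Main Contributions

Our benchmark is an oracle that knows the shape of the forest and all its parameters, but not which variable sits at which node.

Firstly, we show that if an oracle recovers the forest exactly from $\tilde n$ samples, then a parameter-free algorithm, CLRigid, does so when $n\ge\max\{(1+\epsilon)\tilde n,\,C\log k\}$. For $k=d^{o(1)}$, this is the optimal leading constant for each model. We also show that no estimator can dispense with the second term.

Secondly, we show that the second term is due to a vanishing fraction of the edges. For every $k$, an algorithm called CLList finds all but $o(k)$ of the edges that an oracle finds, from $1+\epsilon$ times as many samples.

Thirdly, for $k=\Omega(d)$ we determine explicitly which edges can be found at each sample size. A version of CLList attains this limit in time $d^{2+o(1)}$. CLThres can miss it by an arbitrarily large factor.

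### 1.2 Related Work

The closest work is that of Tan, Anandkumar and Willsky (2011), whose Theorem 5 is (1). The error of the Chow-Liu algorithm for a fixed model was analyzed by Tan, Anandkumar, Tong and Willsky (2011) and Tandon et al. (2020). Finite-sample guarantees with worst-case lower bounds are given by Bresler and Karzand (2020), Nikolakakis et al. (2019), Bhattacharyya et al. (2021) and Gao et al. (2025). Scarlett and Cevher (2016) give minimax lower bounds for approximate recovery of Ising models. These results concern a particular algorithm or the worst model in a class. To our knowledge, no earlier result is optimal for each forest model.

Comparison with an oracle that knows the distribution up to relabeling comes from Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Acharya et al. (2017) exploit the small number of unlabeled summaries of a sample, as we do.

Thresholds at which mutual information equals the logarithm of the number of candidates are known in database alignment (Dai et al., 2019), including Gaussian problems with unknown geometry (arXiv:2612.35029). Our formula reduces to such a threshold when degrees are small. Related thresholds for planted graphs appear in Moharrami et al. (2025), Hou and Liu (2026) and Huleihel (2026). In those models the observations on different pairs are independent given the graph, which is not so here.

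We borrow pruning on held-out data from Liu et al. (2011), selection by pairwise contests from density estimation (Devroye and Lugosi, 2001), and a high-moment argument from Janson et al. (2004). The method of types (Csiszár and Körner, 2011) is used throughout.

### 1.3 Organization of Paper

Section 2 formulates the problem and Section 3 describes the algorithms. Section 4 treats exact recovery, and Section 5 treats recovery of almost all edges. Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

Let $V=\{1,\dots,d\}$ and let $\mathcal X$ be a fixed alphabet of size $r\ge2$. Logarithms are natural. A forest model is a distribution

$$P(\mathbf x)=\prod_{i\in V}P_i(x_i)\prod_{\{i,j\}\in E_P}\frac{P_{i,j}(x_i,x_j)}{P_i(x_i)P_j(x_j)}, \tag{2}$$

where $E_P$ is acyclic. We assume $k=|E_P|\ge1$.

We identify a forest $F$ with its edge set and write $V(F)$ for the set of endpoints of its edges. Put $V^*=V(E_P)$, so that $|V^*|\le2k$. Nodes outside $V^*$ are called *isolated*. For a pair $e=\{u,v\}$, let $I_e=I(X_u;X_v)$, and let $\hat I_e$ be its empirical version. In a block of samples, the *column* $Y_v$ is the sequence of values of $X_v$. A *type* is an empirical distribution.

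We consider sequences of models with $d\to\infty$. The abbreviation w.h.p. means with probability tending to one. A quantity is $o_p(k)$ if its ratio to $k$ tends to zero in probability. In the following assumptions, $I_{\inf},\kappa,\alpha,\Delta$ are positive constants unknown to the algorithms.

**(A1)** $I_e\ge I_{\inf}$ for all $e\in E_P$.

**(A2)** All entries of the node and edge marginals in (2) are at least $\kappa$.

**(A3)** If $v$ has degree greater than $\Delta$ and $i$ is a neighbor of $v$, then $\|P_{i|v}(\cdot|a)-P_{i|v}(\cdot|b)\|_1\ge\alpha$ for all $a\ne b$.

The first two assumptions are those behind (1). The third is vacuous for bounded degrees. For $r=2$ it follows from the first two, since $I(X_i;X_v)\le\|P_{i|v}(\cdot|a)-P_{i|v}(\cdot|b)\|_1^2/\kappa$.

### 2.1 Problem Statement

An estimator maps samples to a set of pairs, possibly at random. It is *label-invariant* if permuting the variables in the data permutes its output in the same way, in distribution. An *oracle* is a label-invariant estimator that may be designed with full knowledge of $P$. Invariance prevents it from simply printing $E_P$.

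The goal is to match every oracle with one estimator that does not depend on $P$.

## 3. The Forest Learning Algorithms: CLRigid and CLList

Throughout, $n$ is large and $\eta=1/\log n$. Both algorithms use the following two notions.

For a set of pairs $\mathcal H$, let $T_\tau(\mathcal H)$ be the maximum-weight spanning forest of $\{e\in\mathcal H:\hat I_e\ge\tau\}$ with weights $\hat I_e$. Ties are broken by one fixed order on all pairs. This is CLThres restricted to $\mathcal H$.

Given a block of samples, forests $F$ and $F'$ are *similar* if some permutation $\psi$ of $V$ satisfies three conditions:

- $\psi F=F'$;
- $Y_v$ and $Y_{\psi v}$ have the same type for every $v$;
- $(Y_u,Y_v)$ and $(Y_{\psi u},Y_{\psi v})$ have the same joint type for every $\{u,v\}\in F$.

This is an equivalence relation. A forest is *rigid* if it is alone in its class. For a class $\Theta$, let $F_\Theta$ be the set of pairs that belong to at least a fraction $\eta$ of its members.

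### 3.1 CLRigid

1. Reserve $\lfloor\eta n\rfloor$ samples for Step 4. For each integer $3\le q\le\log n$, split the others into a *check block* of size $\lfloor n/q\rfloor$ and a *main block*, and run Steps 2 and 3. Columns and rigidity refer to the main block. For $W\subseteq V$, let $T(W)=T_{1/q}(\binom W2)$, computed on the check block.

2. Call a forest $F$ a *candidate* if it has the following properties.
   - **(C1)** $F=T(V(F))$.
   - **(C2)** $F$ is rigid, and no node of $V(F)$ has the same column as another node of $V$.
   - **(C3)** Whenever $j_1,\dots,j_q$ are distinct neighbors of $u$ in $F$, some function $g:\mathcal X^q\to\mathcal X$, applied sample by sample to $Y_{j_1},\dots,Y_{j_q}$, reproduces $Y_u$ in all but at most $n/q^3$ places.

3. Let $\operatorname{out}(F',F)$ be the number of edges of $F'$ with an endpoint outside $V(F)$. Say that $F$ *beats* $F'$ if $\operatorname{out}(F',F)<|F\triangle F'|/4$. If a candidate beats all other candidates, make it a *finalist*. Make $T(V)$ a finalist as well.

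4. Output a finalist maximizing $\sum_{e\in F}(\hat I_e-\eta)$ on the reserved samples.

### 3.2 CLList

Split the samples into two check blocks of size $m=\lfloor\eta n\rfloor$ and a main block of size $n_0=n-2m$. Columns and classes refer to the main block.

Put $\xi=\eta^8$ and $K=e^{n\eta^6}$. Fix a $\xi$-net $\mathcal R$, in the sup norm, of the distributions on $\mathcal X^2$, with $|\mathcal R|=(\log n)^{O(1)}$. Put $\theta=\eta/|\mathcal R|$. For $R\in\mathcal R$ and $y\in\mathcal X^{n_0}$, let $\mathsf S_R(y)$ be the set of $x$ for which the joint type of $(y,x)$ is within $2\xi$ of $R$.

1. *Screening.* For each class $\Theta$, let $V_\Theta$ be the set of endpoints of the pairs in $F_\Theta$ that have $\hat I_e\ge\eta$ on the first check block. Start with $U=\emptyset$. While some class of forests with $s\ge1$ edges has $|V_\Theta\setminus U|\ge2s/\sqrt n$, add $V_\Theta$ to $U$.

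2. *Short lists.* Start with $\mathcal H=\emptyset$. For each $i\in U$ and $R\in\mathcal R$, find the nodes $j\in U\setminus\{i\}$ with $Y_i\in\mathsf S_R(Y_j)$. If there are at most $K$, add all these pairs $\{i,j\}$ to $\mathcal H$.

3. *Covering.* For each $R\in\mathcal R$ and each power of two $N\le d$, start with $U$ unmarked and scan the nodes $j\in V$. If at least $\theta N$ unmarked nodes $i\in U$ have $Y_i\in\mathsf S_R(Y_j)$, mark them all and call $j$ their *center*. For each such $i$, add to $\mathcal H$ every pair $\{i,v\}$ such that $Y_v$ is within Hamming distance $\eta^7n$ of $Y_j$ and is the column of at most $K$ nodes.

4. Output $T_\eta(\mathcal H)$, computed on the second check block.

*Fast CLList* skips Step 1 and takes $U=V$. For $n=O(\log d)$ it makes $d^{o(1)}$ passes over the pairs of nodes, so it runs in time $d^{2+o(1)}$. Step 1 and CLRigid are exhaustive searches, and we make no efficiency claim for them.

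## 4. High-Dimensional Structural Consistency

### 4.1 Structure Scaling Law

We now state the main result.

**Theorem 1 (Instance-Optimal Scaling Law)** *Assume (A1)–(A3) and fix $\epsilon>0$. There is a constant $C=C(\epsilon,r,I_{\inf},\kappa,\alpha,\Delta)$ with the following property. Let $\tilde E$ be any oracle using $\tilde n$ samples. If $n\to\infty$ and*

$$n\ge\max\{(1+\epsilon)\tilde n,\ C\log k\}, \tag{3}$$

*then the output $\hat E$ of CLRigid satisfies*

$$\mathbb P(\hat E\ne E_P)\le2\,\mathbb P(\tilde E\ne E_P)+o(1).$$

*Under (A1) and (A2) alone, $\hat E=E_P$ w.h.p. whenever $n\ge C'\log d$, where $C'=C'(r,I_{\inf},\kappa)$.*

The second term in (3) cannot be deleted. The same construction will show that (A3) is needed in Section 5.

**Proposition 2 (Limits of Adaptation)** *Let $r=4$ and $\tilde n=\lceil C_0\log d\rceil$, where $C_0$ is a suitable absolute constant. Fix an integer $A\ge1$ and any forest-valued estimator $\hat E$ that uses $A\tilde n$ samples and does not depend on $P$. For each statement below, there is a sequence of tree models for which it holds for large $d$, although an oracle recovers $E_P$ w.h.p. from $\tilde n$ samples.*

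*(a) Assumptions (A1)–(A3) hold, and $\mathbb P(\hat E\ne E_P)\ge1/2$.*

*(b) Assumptions (A1) and (A2) hold, and $\mathbb P(|E_P\setminus\hat E|\ge k/10)\ge1/2$.*

### 4.2 Interpretation of Result

The last sentence of Theorem 1 gives (1) without its third term. The main content is (3). A consistent oracle needs $\tilde n=\Omega(\log d)$, by Theorem 5 below. Hence the first term of (3) dominates when $k\le d^c$ for a small constant $c>0$. In this range, knowledge of the entire unlabeled model saves at most a factor $1+\epsilon$.

This also gives adaptation in the minimax sense. On a class of models closed under relabeling, shuffling the variables makes any estimator label-invariant without increasing its worst-case error. So CLRigid attains the minimax leading constant simultaneously on all such classes that satisfy (A1)–(A3) and have $k=d^{o(1)}$.

The gain over a worst-case law can be arbitrarily large. Take binary variables, all uniform except for the endpoints of a single edge, whose marginals are $(3/4,1/4)$. An oracle picks the two most biased columns. Hence CLRigid needs only an absolute constant times $\log d$ samples, however small $I_{\inf}$ is. The worst case under (A1) and (A2) needs at least order $\log d/I_{\inf}$ samples.

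### 4.3 Proof Idea

No oracle can distinguish similar forests, so the success of an oracle forces $E_P$ to be rigid. A rigid forest is determined by its shape and edge types, without naming its nodes. Therefore only $(kn)^{O(j)}$ rigid forests differ from $E_P$ in $j$ edges. This count does not involve $d$, and a short check block suffices to reject them.

There is one obstacle: a single wrong node of large degree can account for many wrong edges. Condition (C3) rules out such nodes.

## 5. Recovery of Almost All Edges

### 5.1 Scaling Law Without the Second Term

**Theorem 3 (Instance Optimality for Every $k$)** *Assume (A1)–(A3), fix $\epsilon,c>0$, and let $n\ge c\log d$. The output $\hat E$ of CLList has at most $k+o_p(k)$ edges. If an oracle $\tilde E$ uses $\tilde n\le n/(1+\epsilon)$ samples and outputs at most $2k$ pairs, then*

$$|(\tilde E\cap E_P)\setminus\hat E|=o_p(k).$$

*In particular, $|\tilde E\triangle E_P|=o_p(k)$ implies $|\hat E\triangle E_P|=o_p(k)$.*

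By Proposition 2(b), no estimator has this property without (A3).

### 5.2 Explicit Thresholds and Lower Bounds on Sample Complexity

Root each tree of $E_P$ arbitrarily. Each of the $k$ non-root nodes $i$ has a parent $p(i)$ and an edge $e_i=\{i,p(i)\}$. Let $a_\ell(i)$ be the $\ell$-th ancestor of $i$, when it exists, and define

$$D_\ell(i)=|\{j:a_\ell(j)=a_\ell(i)\}|,\qquad J_\ell(i)=I(X_i;X_{p(i)}\mid X_{a_\ell(i)}).$$

Thus $D_1(i)$ is the number of children of $p(i)$. We add a level $\ell=\infty$, whose ancestor is a dummy node with a constant variable. At this level, $D_\infty(i)=k$ and $J_\infty(i)=I_{e_i}$.

Let $M_v(t)$ be the number of nodes, including $v$, that agree with $v$ in each of the first $t$ samples. Put $t_v=\min\{t:\mathbb P(M_v(t)=1)\ge1/2\}$. The *threshold* of $e_i$ is

$$n_i^*=\max\left\{t_{p(i)},\ \max_{2\le\ell\le\infty}\frac{\log\big(D_\ell(i)/D_1(i)\big)}{J_\ell(i)}\right\}. \tag{4}$$

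The first term requires the parent's column to be unique. The term at level $\ell$ compares the information available about the parent with the effective number of rival parents below the same ancestor. By (8) and Lemma 10 below, $n_i^*=\Theta(\log d)$ uniformly in $i$.

**Theorem 4 (Achievability)** *Assume (A1)–(A3), fix $\epsilon,c>0$, and let $k\ge cd$ and $n\ge c\log d$. Fast CLList outputs at most $k+o_p(k)$ edges. They include all but $o_p(k)$ of the edges $e_i$ with $n\ge(1+\epsilon)n_i^*$.*

**Theorem 5 (Strong Converse for Each Model)** *Assume (A1) and (A2), and fix $\epsilon\in(0,1/2)$. An oracle that uses $n$ samples and outputs at most $2k$ pairs finds only $o_p(k)$ of the edges $e_i$ with $n\le(1-\epsilon)n_i^*$.*

### 5.3 Examples of Forest Structures

**Proposition 6 (Small Degrees and Stars)**

*(a) Under (A1) and (A2), if $k=\Omega(d)$ and the maximum degree is $d^{o(1)}$, then $n_i^*=(1+o(1))\log d/I_{e_i}$ uniformly in $i$.*

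*(b) Consider a star of $d$ uniform $\pm1$ variables, rooted at its center, with fixed edge correlation $\rho\in(0,1/4]$. Then $n_i^*=(1+o(1))\log d/\log\frac2{1+\rho}$. However, if $n\to\infty$ and $n\le\log d/(7\rho^2)$, then CLThres finds only $o_p(k)$ true edges, whatever its threshold.*

For small $\rho$, Fast CLList therefore learns almost all of the star from about $\log_2d$ samples. CLThres needs more by a factor of order at least $\rho^{-2}$.

## 6. Conclusion

For exact recovery, the only first-order cost of not knowing the model is the requirement $n\ge C\log k$. For recovery of almost all edges, there is no first-order cost.

Two questions remain open here. The first is whether Theorems 1 and 3 can be attained in polynomial time. The second is to find a formula like (4) for exact recovery, or for $k=o(d)$. In those cases we match the optimal sample size as in Theorems 1 and 3 without computing it.

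## Appendix A. Auxiliary Results

We assume (A1) and (A2). The node marginals and the edge channels, in both directions, have entries at least $\kappa$. If the variables are generated in order of depth, each takes each value with conditional probability at least $\kappa$. Hence

$$\mathbb P(X_u=X_v)\le1-\kappa\qquad(u\ne v). \tag{5}$$

Each edge channel is a mixture that, with probability $\kappa$, ignores its input and outputs a uniform symbol. For nodes $u,v$ at distance $\ell\ge1$, we therefore have

$$P_{u|v}(x|y)\ge\kappa,\qquad |P_{u|v}(x|y)-P_u(x)|\le(1-\kappa)^\ell. \tag{6}$$

By convexity and data processing, extending a path by one edge multiplies the mutual information between its ends by at most $1-\kappa$. Put $\gamma=\kappa I_{\inf}$. If $e\in E_P$ lies on the path joining a pair $e'\ne e$, then

$$I_{e'}\le I_e-\gamma. \tag{7}$$

Likewise, for $\ell\ge2$,

$$J_\ell(i)=I_{e_i}-I(X_i;X_{a_\ell(i)})\ge\big(1-(1-\kappa)^{\ell-1}\big)I_{e_i}\ge\gamma. \tag{8}$$

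Mutual information is Hölder continuous of order $1/2$ in the joint distribution. For a block of $m$ samples, Hoeffding's inequality thus gives a constant $c_r>0$ such that

$$\mathbb P(|\hat I_e-I_e|>\tau)\le2r^2e^{-c_rm\tau^4},\qquad \mathbb E|\hat I_e-I_e|=O(m^{-1/4}). \tag{9}$$

Under (A3), distinct rows of a channel $W$ leaving a node of degree greater than $\Delta$ satisfy

$$\sum_x\sqrt{W(x|a)W(x|b)}\le\sqrt{1-\alpha^2/4}\le e^{-\alpha^2/8}. \tag{10}$$

**Lemma 7 (Thresholding)** *Let $0<\tau<\gamma/2$, and suppose that $|\hat I_e-I_e|\le\tau/2$ for all $e\in\mathcal H$. Then $T_\tau(\mathcal H)$ contains $E_P\cap\mathcal H$ and has at most $k$ edges.*

**Proof** Pairs joining different components are discarded, which gives the size bound. An edge $e\in E_P\cap\mathcal H$ is not discarded. Deleting it splits its tree into two parts. By (7) and (A1), it is the strictly heaviest pair of $\mathcal H$ between one part and the rest of $V$. Hence it is selected. ∎

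**Lemma 8 (Isolated Nodes)** *Let $F$ be a fixed forest that touches $f$ isolated nodes. Suppose $\pi=(m+1)^{r^2}e^{-m\tau}\le1$. On a block of $m$ samples, all edges of $F$ have $\hat I_e\ge\tau$ with probability at most $\pi^{f/2}$.*

**Proof** An i.i.d. column has joint type $R$ with a fixed column with probability at most $e^{-mI(R)}$, where $I(R)$ is the mutual information of $R$. So their empirical mutual information reaches $\tau$ with probability at most $\pi$.

Two-color $F$. One color contains at least $f/2$ isolated nodes, each with a neighbor of the other color. Condition on all columns except theirs, and use independence. ∎

**Lemma 9 (Similarity Classes)** *Consider a block of at most $n$ samples. Let $\Theta$ be the class of $E_P$, and let $\tilde E$ be an oracle using only this block.*

*(a) Forests with $s$ edges, each carrying its joint type, have at most $(16(n+1)^{r^2})^s$ isomorphism types. Isomorphic ones are similar.*

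*(b) $\mathbb P(E_P\text{ is not rigid})\le2\,\mathbb P(\tilde E\ne E_P)$.*

*(c) If $|\tilde E|\le2k$, then $\mathbb E|(\tilde E\cap E_P)\setminus F_\Theta|\le2k\eta$.*

**Proof** (a) Attaching the components to a new root gives a plane tree with at most $2s$ edges. The Catalan bound leaves at most $16^s$ shapes. Each edge has at most $(n+1)^{r^2}$ joint types. An isomorphism that preserves joint types also preserves column types, so it extends to a permutation of $V$ that preserves column types.

(b), (c) Relabel the data and $E_P$ by a uniform permutation $\sigma$, obtaining $Y'$ and $E'$. By invariance, this does not change the quantities to be bounded.

By (2), the posterior probability of $\sigma$ depends only on the types of the $Y'_{\sigma v}$ and the joint types of $(Y'_{\sigma u},Y'_{\sigma v})$ for $\{u,v\}\in E_P$. Suppose $\psi$ witnesses the similarity of $F$ and $F'$. Then $\sigma\mapsto\psi\sigma$ is a bijection from $\{\sigma:\sigma E_P=F\}$ to $\{\sigma:\sigma E_P=F'\}$ that preserves posterior probabilities.

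Given $Y'$ and the class $\Theta$ of $E'$, the forest $E'$ is therefore uniform on $\Theta$ and independent of the oracle's output. If $|\Theta|\ge2$, the oracle errs with conditional probability at least $1/2$. Each output pair outside $F_\Theta$ is correct with conditional probability less than $\eta$. ∎

**Lemma 10 (Repeated Columns)** *Let $c_0=1/(2\log(1/\kappa))$ and $w=(\log d)^{2/3}$, and fix $\epsilon>0$. The following hold uniformly in $v$ for large $d$.*

*(a) $c_0\log d\le t_v\le\lceil\kappa^{-1}\log(2d)\rceil$.*

*(b) If $t\ge t_v$, then $M_v(t)\le e^w$ w.h.p.*

*(c) If $t\le(1-\epsilon)t_v$, then $M_v(t)\ge e^w$ w.h.p.*

**Proof** The upper bound in (a) follows from (5). If $t\le c_0\log d$, there are at most $\sqrt d$ possible columns. The number of nodes having any given column dominates $\mathrm{Bin}(d,d^{-1/2})$. Thus w.h.p. every column occurs at least twice, which proves the lower bound.

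We next bound the variance of $\log M_v(t)$. Omit one sample, and condition on the set $A$ of nodes that agree with $v$ in the others. Let $N_b$ count the nodes of $A$ with value $b$ in the omitted sample. It dominates $\mathrm{Bin}(|A|,\kappa)$. Since $N_{X_v}\ge1$ and $\log^2x\le x$ for $x\ge1$,

$$\mathbb E\log^2\frac{|A|}{N_{X_v}}\le\sum_b\mathbb E\frac{2|A|}{N_b+1}\le\frac{2r}\kappa .$$

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_s\mathbb E(Z-Z_s)^2$ when $Z$ is a function of independent inputs and $Z_s$ omits input $s$. It gives $\operatorname{Var}\log M_v(t)\le2rt/\kappa$, which is $o(w^2)$ for $t\le t_v$.

At $t=t_v$, the variable $\log M_v(t)$ vanishes with probability at least $1/2$, so its mean is $o(w)$. Chebyshev's inequality and monotonicity in $t$ give (b).

For (c), suppose that $\mathbb E\log M_v(t)\le2w$. Then $M_v(t)\le e^{3w}$ w.h.p. By (5), another $\lceil4w/\kappa\rceil$ samples make the column unique w.h.p. This contradicts $t_v-t\ge\epsilon c_0\log d$. So the mean exceeds $2w$, and Chebyshev's inequality gives (c). ∎

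## Appendix B. Proof of Theorem 1

Fix an integer $q>\max\{2,\Delta,2/\gamma\}$ large enough that:

- $1-1/q>1/(1+\epsilon)$;
- $re^{-q\alpha^2/8}\le q^{-3}/2$;
- Hamming balls of radius $n/q^3$ have at most $e^{n/(4q^2)}$ points.

The last requirement can be met because these balls have $\exp(O(nq^{-3}\log q))$ points. For large $n$, the algorithm tries this $q$, and its main block has at least $\max\{\tilde n,n/2\}$ samples.

Call a quantity *negligible* if it is $O((kn)^ae^{-bn})$ for positive $a,b$ depending only on $q$ and the constants. Each such quantity tends to zero under (3) when $C$ is large.

**Step 1: two candidates cannot beat each other.** Let $F\ne F'$ be candidates, and put $W=V(F)\cap V(F')$. Kruskal's algorithm accepts a pair exactly when its ends are not connected by earlier available pairs. By (C1), every edge of $F$ inside $W$ therefore belongs to $T(W)$.

Also $|T(W)|\le|F|$, so $|F\triangle T(W)|\le2\operatorname{out}(F,F')$. Applying the same bound to $F'$ gives

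$$|F\triangle F'|\le2\operatorname{out}(F,F')+2\operatorname{out}(F',F).$$

This proves the claim. It holds for every $q$, so there are at most $2\log n$ finalists.

**Step 2: $E_P$ is a candidate.** By Lemma 9(b), $E_P$ is rigid except with probability at most $2\,\mathbb P(\tilde E\ne E_P)$. We show that every other failure has negligible probability.

For (C1), apply (9) to the pairs inside $V^*$ and use Lemma 7.

For (C2), suppose a node of $V^*$ shares its column with an isolated node. Exchanging the two shows that $E_P$ is not rigid. By (5), two nodes of $V^*$ share a column with probability at most $2k^2(1-\kappa)^{n/2}$.

For (C3), the neighbors of $u$ are independent given $X_u$. By (10), maximum-likelihood decoding of $X_u$ from any $q$ of them errs with probability at most $re^{-q\alpha^2/8}\le q^{-3}/2$. Apply Hoeffding's inequality and a union bound over the at most $(2k)^{q+1}$ choices of nodes.

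**Step 3: $E_P$ beats every other candidate.** Condition on the main block. On the check block, Lemma 8 applies with $\tau=1/q$ and $\pi\le e^{-n/(2q^2)}$. For a forest $F$, put $f(F)=|V(F)\setminus V^*|$.

Let $W_0$ be the set of isolated nodes whose column is unique and lies within distance $n/q^3$ of $g(Y_{j_1},\dots,Y_{j_q})$, for some $g$ and some $j_1,\dots,j_q\in V^*$. Then

$$|W_0|\le r^{r^q}(2k)^qe^{n/(4q^2)}.$$

Except with the negligible probability $2k|W_0|\pi$, no pair between $W_0$ and $V^*$ has $\hat I_e\ge1/q$. On this event, (C1)–(C3) imply that in any candidate $F$, each isolated node has fewer than $q$ neighbors in $V^*$. At most $f(F)$ edges of $F$ join two isolated nodes. Hence

$$\operatorname{out}(F,E_P)\le qf(F). \tag{11}$$

Now count the rigid forests $F$ with $|F\triangle E_P|=j\ge1$. Record the set $E_P\setminus F$. Record also the isomorphism type of $F\setminus E_P$ with its joint types, naming the nodes in $V^*$ and leaving the others anonymous.

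Two forests with the same record are similar, so a record belongs to at most one rigid forest. By Lemma 9(a), the number of records is at most

$$(k+1)^j\sum_{s=0}^j\big(16(n+1)^{r^2}(2k+1)^2\big)^s\le\Lambda^j,\qquad \Lambda=32(n+1)^{r^2}(2k+1)^3.$$

Rigidity depends only on the main block. By Lemma 8, the probability that some candidate $F\ne E_P$ has $f(F)\ge|F\triangle E_P|/(4q)$ is therefore at most

$$\sum_{j\ge1}\big(\Lambda e^{-n/(16q^3)}\big)^j=o(1).$$

Outside these events, (11) shows that $E_P$ beats every other candidate. So $E_P$ is a finalist.

**Step 4: $E_P$ is selected.** We claim that, for $2\eta\le\gamma$ and every forest $F$,

$$\sum_{e\in E_P}(I_e-\eta)-\sum_{e\in F}(I_e-\eta)\ge\eta|F\triangle E_P|. \tag{12}$$

Each edge of $F$ joining different components of the model contributes $\eta$. Let $A$ be any set of the remaining edges of $F\setminus E_P$. Let $A'$ be the set of edges of $E_P\setminus F$ on the true paths between their endpoints.

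The forest $A\cup(F\cap E_P)$ is spanned by $A'\cup(F\cap E_P)$, so $|A|\le|A'|$. Hall's theorem then matches each remaining edge to a distinct edge of $E_P\setminus F$ on its path. By (7), each matched couple contributes at least $\gamma\ge2\eta$. Each unmatched edge of $E_P\setminus F$ contributes at least $I_{\inf}-\eta\ge\eta$. This proves (12).

The finalists are independent of the reserved samples. By (9), (12) and Markov's inequality, a given finalist $F\ne E_P$ scores at least as well as $E_P$ with probability $O(\eta^{-1}(\eta n)^{-1/4})$. The sum over all finalists is $o(1)$. This proves the first assertion.

Finally, fix $q>\max\{2,2/\gamma\}$ and let $n\ge C'\log d$ with $C'$ large. Then (9) and Lemma 7 give $T(V)=E_P$ w.h.p. Neither this nor Steps 1 and 4 use (A3), so the second assertion follows. ∎

## Appendix C. Proof of Proposition 2

Take $\mathcal X=\{\pm1\}\times\{0,1\}$. Let $s=1$ for (a) and $s=\lfloor d/2\rfloor$ for (b). Form a path $v_1,\dots,v_{d-s}$ and attach $s$ further leaves to $v_a$.

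On the path, the first coordinates form a symmetric Markov chain with correlation $3/4$ on the first edge and $1/2$ on the others. The second coordinates are independent Bernoulli$(b)$ variables, independent of that chain. Each added leaf has an independent uniform first coordinate. Its second coordinate is that of $v_a$, flipped independently with probability $1/4$.

For fixed $b\in(0,1/2)$, assumptions (A1) and (A2) hold. In case (a) the degrees are at most three, so (A3) holds too.

With $\tilde n$ samples, an oracle estimates all correlations of first coordinates within $1/20$ w.h.p., where $C_0$ does not depend on $b$. Pairs that are not path edges have correlation at most $3/8$. So the oracle finds the path and its orientation, and attaches the remaining nodes at position $a$.

Now let $a$ be uniform. The columns on the path are independent of $a$. The added leaves depend on $a$ and the path only through the second coordinates of $v_a$. The mutual information between $a$ and $A\tilde n$ samples is thus at most $A\tilde n\,h_2(b)$, where $h_2$ is the binary entropy.

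Choose $b$ so that this is at most $\frac14\log d$. By Fano's inequality, no rule identifies $a$ with probability above $1/4+o(1)$.

Exact recovery identifies $a$. In case (b), so does any forest that misses fewer than $k/10$ true edges, since $v_a$ is then its only node adjacent to more than $2s/3$ added leaves. For each $d$, choose the value of $a$ that is worst for $\hat E$. ∎

## Appendix D. Proofs of Theorems 3 and 4

Fix $\epsilon>0$ and put $\mathcal G=\{i:n\ge(1+\epsilon)n_i^*\}$. Let $L=\lceil\log^2n\rceil$ and $h=\lceil\xi^{-2}\rceil$. Choose $R_i\in\mathcal R$ within $\xi$ of $P_{p(i),i}$.

Call $i$ *typical* if the joint type of $(Y_{a_\ell(i)},Y_i)$ is within $\xi$ of its true value at every existing level $\ell\le L$ and at $\ell=\infty$. By Hoeffding's inequality, all but $o_p(k)$ non-root nodes are typical. A typical node satisfies $Y_i\in\mathsf S_{R_i}(Y_{p(i)})$.

For each power of two $N\le d$, put $\mathcal G_N=\{i\in\mathcal G:N\le D_1(i)<2N\}$. There are $O(n)$ such values of $N$. Call $N$ *large* if $N>n^{1/4}$, and *small* otherwise.

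For $i\in\mathcal G_N$ and $y\in\mathcal X^{n_0}$, let $A_i(y)$ be the event that $i$ is typical and $Y_i\in\mathsf S_{R_i}(y)$. For large $N$, require also that $y$ be at distance greater than $\eta^7n$ from $Y_{p(i)}$. Define

$$Z_N(y)=\sum_{i\in\mathcal G_N}\mathbf 1_{A_i(y)},\qquad B_N=\begin{cases}2N,&N\text{ small},\\2Ne^{-n\xi},&N\text{ large}.\end{cases}$$

**Lemma 11 (False Parents)** *W.h.p., $Z_N(y)\le h+B_Ne^{n\xi/2}$ for all $N$ and all $y$.*

**Proof** We first show that, for $i\in\mathcal G_N$,

$$\mathbb P(A_i(y)\mid Y_{a_\ell(i)})\le\begin{cases}B_N/D_\ell(i),&\ell\le L,\\2B_N/k,&L<\ell\le\infty.\end{cases} \tag{13}$$

Let $W=P_{i|p(i)}$. Every $x\in\mathsf S_{R_i}(y)$ satisfies

$$W^{n_0}(x|y)=\exp\big(-n_0H(X_i|X_{p(i)})+O(n\xi)\big).$$

Hence $|\mathsf S_{R_i}(y)|\le\exp(n_0H(X_i|X_{p(i)})+O(n\xi))$.

Let $2\le\ell\le L$ or $\ell=\infty$. Each value of $Y_i$ compatible with typicality at level $\ell$ has conditional probability $\exp(-n_0H(X_i|X_{a_\ell(i)})+O(n\xi))$. The total probability of such values in $\mathsf S_{R_i}(y)$ is at most

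$$e^{-n_0J_\ell(i)+O(n\xi)}\le\frac{D_1(i)}{D_\ell(i)}e^{-n\xi}\le\frac{B_N}{D_\ell(i)}.$$

The first inequality uses $i\in\mathcal G$, (8) and $n_0/n\to1$.

For finite $\ell>L$, (6) bounds the conditional law of $Y_i$ by $(1+(1-\kappa)^L/\kappa)^{n_0}\le2$ times its marginal law. So the bound at $\ell=\infty$ applies with a factor of two.

For $\ell=1$ and small $N$, the right side of (13) exceeds one. For large $N$, let $z=Y_{p(i)}$ be at distance greater than $\eta^7n$ from $y$. Every $x$ compatible with $A_i(y)$ satisfies

$$W^{n_0}(x|z)\le e^{O(n\xi)}\sqrt{W^{n_0}(x|z)W^{n_0}(x|y)}.$$

By (10), the sum over these $x$ is at most $\exp(-\alpha^2\eta^7n/8+O(n\xi))\le e^{-n\xi}$. This proves (13).

Next, order the nodes by nondecreasing depth. Fix $i_1<\dots<i_s$ in $\mathcal G_N$, with $0\le s<h$. Let $\mathcal A$ consist of these nodes and all their ancestors. The columns in $\mathcal A$ determine $A_{i_1}(y),\dots,A_{i_s}(y)$.

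A later node $i$ is not in $\mathcal A$. Given these columns, the law of $Y_i$ depends only on its nearest ancestor $a_\ell(i)$ in $\mathcal A$, where $\ell=\infty$ if there is none. The proof of (13) used only conditions on $Y_i$ and that ancestor's column. So (13) remains valid under this conditioning.

If $\ell\le L$, the depth ordering places $a_\ell(i)$ at most $L$ steps above one of $i_1,\dots,i_s$. There are thus at most $sL(L+1)$ choices of ancestor and level. Each choice accounts for at most $D_\ell$ nodes, and so for total conditional probability at most $B_N$. The nodes with $\ell>L$ contribute at most $2B_N$ altogether.

The sum of the conditional probabilities over all later nodes is therefore at most $2hL^2B_N$. Iterating gives

$$\mathbb E\binom{Z_N(y)}h\le(2hL^2B_N)^h.$$

Put $t=h+\lceil B_Ne^{n\xi/2}\rceil$. Since $\binom th\ge(t/h)^h$,

$$\mathbb P(Z_N(y)\ge t)\le(2h^2L^2e^{-n\xi/2})^h\le e^{-n/(3\xi)}.$$

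A union bound over the $O(nr^n)$ choices of $(N,y)$ finishes the proof. ∎

**Lemma 12 (Listing)** *Suppose that $U$ is chosen without the second check block and that $|U|=O(k)$ w.h.p. Then Steps 2–4 of CLList output at most $k+o_p(k)$ edges. These include all but $o_p(k)$ of the edges $e_i$ such that $i\in\mathcal G_N\cap U$ for some $N$, and either $N$ is large or $p(i)\in U$.*

**Proof** We may restrict attention to typical $i$ and to the event of Lemma 11. We first show that $\mathcal H$ contains almost all the stated edges.

Consider small $N$. For each $y$, the sum of $Z_N(y)$ over small $N$ is at most $e^{n\xi}$. Take $y=Y_j$ and sum over $j\in U$. At most $|U|e^{n\xi}/K=o(k)$ of the nodes under consideration have more than $K$ matches in Step 2 with $R=R_i$. For each of the others, $e_i\in\mathcal H$ provided $p(i)\in U$.

For large $N$, consider the scan in Step 3 with parameters $(R_i,N)$. The edge $e_i$ can be missed in only three ways.

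- *The node $i$ stays unmarked.* After a scan with parameters $(R,N)$, every $\mathsf S_R(Y_j)$ contains the columns of fewer than $\theta N$ unmarked nodes. Take $j$ to be a parent with between $N$ and $2N-1$ children, and sum over parents and $R$. At most $\theta|\mathcal R|k=\eta k$ nodes are lost.

- *Its center is at distance greater than $\eta^7n$ from $Y_{p(i)}$.* A scan has at most $|U|/(\theta N)$ centers. By Lemma 11, the number of nodes lost is at most
$$\frac{|\mathcal R||U|}\theta\sum_{N\text{ large}}\Big(\frac hN+2e^{-n\xi/2}\Big)=o(k),$$
because $|\mathcal R|$, $1/\theta$ and $h$ are bounded by powers of $\log n$.

- *More than $K$ nodes have the column $Y_{p(i)}$.* For large $d$ we have $n_0\ge t_{p(i)}$ and $K\ge e^w$. By Lemma 10(b), this loses $o_p(k)$ nodes.

Hamming balls of radius $\eta^7n$ have $\exp(O(n\eta^7\log(1/\eta)))\le K$ points. Therefore $|\mathcal H|\le O(n|\mathcal R|K^2)|U|\le K^3|U|$.

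Call a pair *bad* if $|\hat I_e-I_e|>\eta/2$ on the second check block. By (9), a pair is bad with probability $e^{-\Omega(n\eta^5)}=o(K^{-3})$. So $\mathcal H$ has $o_p(k)$ bad pairs.

Apply Lemma 7 to the other pairs of $\mathcal H$, and then restore the bad pairs one at a time. Each restoration changes the maximum-weight spanning forest by at most two edges. ∎

**Proof of Theorem 4** Apply Lemma 12 with $U=V$. ∎

**Proof of Theorem 3** We first show that w.h.p., for every $s\ge1$ and every class $\Theta$ of $s$-edge forests, $V_\Theta$ has fewer than $s/\sqrt n$ isolated nodes.

Condition on the main block. If the claim fails for $\Theta$, then some forest contained in $F_\Theta$ touches at least $s/\sqrt n$ isolated nodes and has $\hat I_e\ge\eta$ on every edge. Since $|F_\Theta|\le s/\eta$, there are at most $2^{s/\eta}$ forests to consider. Lemma 8 applies with $\pi\le e^{-n\eta^2/2}$. By Lemma 9(a), the failure probability is at most

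$$\sum_{s\ge1}\Big(16(n+1)^{r^2}\,2^{1/\eta}\,e^{-\sqrt n\,\eta^2/4}\Big)^s=o(1).$$

When the claim holds, at least half of the nodes added in each round of screening belong to $V^*$. Hence $|U|\le4k$, and Lemma 12 gives the bound on $|\hat E|$.

Now run the oracle on the first $\tilde n$ samples, which we place in the main block. Let $\Theta$ be the class of $E_P$. By Lemma 9(c) and (9), all but $o_p(k)$ edges of $\tilde E\cap E_P$ have both endpoints in $V_\Theta$.

When screening stops, $|V_\Theta\setminus U|<2k/\sqrt n$. Each omitted node is the child in at most one edge. It is the parent in fewer than $2n^{1/4}$ edges with small $N$. So the conditions on $U$ in Lemma 12 exclude only $o_p(k)$ edges of $\tilde E\cap E_P$.

Finally, choose $\epsilon'\in(0,1/2)$ with $(1+\epsilon)(1-\epsilon')\ge1+\epsilon'$. By Theorem 5, proved independently below, all but $o_p(k)$ edges $e_i\in\tilde E$ satisfy $\tilde n>(1-\epsilon')n_i^*$. For these edges, $n\ge(1+\epsilon')n_i^*$. Lemma 12 with $\epsilon'$ completes the proof. ∎

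## Appendix E. Proof of Theorem 5

We may increase $n$ to $\lfloor\frac12c_0\log d\rfloor$ if it is smaller, since all edges still satisfy $n\le(1-\epsilon)n_i^*$. There is nothing to prove if $n$ exceeds every threshold. So assume $n=\Theta(\log d)$. Columns now refer to all $n$ samples, and $L=\lceil\log^2n\rceil$.

**Step 1: repeated columns.** Suppose $n\le(1-\epsilon)t_{p(i)}$. By Lemma 10(c), w.h.p. at least $e^w-1$ nodes $v\ne i$ have the column $Y_{p(i)}$. Given the data, invariance makes all these pairs $\{i,v\}$ equally likely to be output. Hence

$$\mathbb P(e_i\in\tilde E)\le o(1)+\frac{\mathbb E\deg_{\tilde E}(i)}{e^w-1}.$$

The degrees sum to at most $4k$, so the oracle finds $o_p(k)$ such edges.

**Step 2: reduction to a fixed set of edges.** Let $\mathcal B$ be the set of remaining $i$ with $n\le(1-\epsilon)n_i^*$. By (8), the terms of (4) with $\ell>L$ are at most $1+o(1)$ times the term with $\ell=\infty$.

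Put $g=\epsilon\gamma/4$. For each $i\in\mathcal B$ we can therefore choose $\ell\in\{2,\dots,L,\infty\}$ such that

$$\log\frac{D(i)}{D_1(i)}\ge\frac{nJ(i)}{1-\epsilon/2}\ge nJ(i)+2gn, \tag{14}$$

where $D(i)=D_\ell(i)$ and $J(i)=J_\ell(i)$. Call $a(i)=a_\ell(i)$ the *anchor* of $i$. Distinct anchors at a finite level $\ell$ have disjoint sets of $\ell$-th descendants, each of size at least $e^{2gn}$. So at most $Lke^{-2gn}=o(k)$ nodes of $V$ are anchors.

Call $i\in\mathcal B$ *regular* if

$$\log\frac{P^n_{i|p(i)}(Y_i|Y_{p(i)})}{P^n_{i|a(i)}(Y_i|Y_{a(i)})}\le nJ(i)+gn.$$

The left side is a sum of $n$ bounded i.i.d. terms with mean $J(i)$. Thus all but $o_p(k)$ nodes of $\mathcal B$ are regular.

Fix $\beta>0$. By a union bound over at most $2^k$ sets, it suffices to show, for every $S\subseteq\mathcal B$ with $|S|\ge\beta k$, that

$$\mathbb P(\text{every }i\in S\text{ is regular and has }e_i\in\tilde E)\le e^{-g\beta nk/4}. \tag{15}$$

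**Step 3: a symmetric comparison model.** Fix a small $\zeta\in(0,\beta/4)$. Delete the edges $e_i$, $i\in S$, and let $C_i$ be the resulting piece with top node $i$.

Let $S'$ consist of those $i\in S$ for which $C_i$ has at most $1/\zeta$ nodes and contains no anchor. The pieces are disjoint sets of non-root nodes. Hence, for large $d$, we have $|S\setminus S'|\le2\zeta k$ and $|S'|\ge\beta k/2$.

Define a forest model $Q$ in two stages. First attach each $i\in S$ to $a(i)$ through the channel $P_{i|a(i)}$. Then round the channels of all $k$ original non-root nodes to a finite family, changing each entry by a factor of at most $e^\zeta$. The family depends only on $\zeta,r,\kappa$.

If every $i\in S$ is regular, then (14) gives

$$\log\frac{P^n(Y)}{Q^n(Y)}\le\sum_{i\in S'}\log\frac{D(i)}{D_1(i)}-\frac{g\beta nk}2+\zeta nk\Big(1+2\log\frac1\kappa\Big). \tag{16}$$

Group the nodes $i\in S'$ by level, anchor, and isomorphism type of the rooted piece $C_i$ with its rounded channels, including the channel into $i$. The number of isomorphism types is at most a constant $C_\zeta$.

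Identify the pieces in each group through fixed isomorphisms. Let $\Gamma$ consist of the permutations that exchange pieces within groups and fix all other nodes. In $Q$, these pieces are attached only to their anchors, which $\Gamma$ fixes. Hence $Q$ is $\Gamma$-invariant.

Let $b(i)$ be the size of the group containing $i$. At each level, the values of $D$ over distinct anchors sum to at most $k$. So $\sum_{i\in S'}D(i)/b(i)\le C_\zeta Lk$. The bound $b!\ge(b/e)^b$ and the AM–GM inequality now give

$$|\Gamma|\ge\prod_{i\in S'}\frac{b(i)}e\ge e^{-O(k\log L)}\prod_{i\in S'}D(i). \tag{17}$$

**Step 4: counting successful permutations.** Fix a set $F$ of at most $2k$ pairs. We count the $\sigma\in\Gamma$ with $\sigma e_i\in F$ for all $i\in S'$. The arcs $\sigma i\to\sigma p(i)$ form an oriented subset of $F$, for which there are at most $9^k$ choices.

Given these arcs, process the nodes $v$ in order of their depth in $E_P$. When $v$ is reached, $\sigma v$ is known, because $v$ is either fixed or lies in a piece already placed. Suppose $v$ has $c_v$ children in $S'$. Their images are exactly the tails of the arcs into $\sigma v$. There are at most $c_v!$ assignments, and each determines $\sigma$ on the children's pieces.

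The count is therefore at most $9^k\prod_vc_v!\le9^k\prod_{i\in S'}D_1(i)$. Average over $\Gamma$, using the invariance of $Q$ and of the oracle. By (17),

$$Q^n(e_i\in\tilde E\text{ for all }i\in S')\le e^{O(k\log L)}\prod_{i\in S'}\frac{D_1(i)}{D(i)}.$$

Combine this with (16). Since $\log L=o(n)$, inequality (15) follows when $\zeta$ is small enough. ∎

## Appendix F. Proof of Proposition 6

(a) Let $\ell_0\to\infty$ slowly enough that all balls of radius $\ell_0$ in the forest have $d^{o(1)}$ nodes. The terms of (4) with $\ell\le\ell_0$ are $o(\log d)$. By (8), the other level terms are at most $(1+o(1))\log d/I_{e_i}$, and the term at $\ell=\infty$ attains this.

It remains to bound $t_p$, where $p=p(i)$. Fix $\epsilon>0$ and take $t=\lceil(1+\epsilon)\log d/I_{e_i}\rceil$ samples. By (5), w.h.p. no other node within distance $\ell_0$ has the column $Y_p$.

Also, w.h.p. the type of $Y_p$ is within $t^{-1/3}$ of $P_p$. For any more distant node $v$, (6) bounds the probability that this holds and $Y_p=Y_v$ by $e^{-t(H(X_p)-o(1))}$. This is $o(1/d)$ because $H(X_p)\ge I_{e_i}$. Hence $t_p\le t$ for large $d$.

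(b) Let $p$ be the center. Since $D_1(i)=k$, we have $n_i^*=t_p$. The formula follows from

$$\mathbb P(M_p(t)=1)=\Big(1-\big(\tfrac{1+\rho}2\big)^t\Big)^{d-1}.$$

Fix $\tau$ strictly between the mutual informations of uniform signs with correlations $\rho$ and $2\rho$. Only $o_p(k)$ true edges have $\hat I_e>\tau$.

For leaves $i\ne j$, consider drawing $Y_j$ from $Y_i$ with correlation $2\rho$, instead of from $Y_p$. Under this law, $\hat I_{\{i,j\}}>\tau$ w.h.p. By the chi-square bound, its divergence per sample from the true law is at most

$$\frac{\mathbb E(2\rho X_i-\rho X_p)^2}{1-\rho^2}<6\rho^2.$$

By the law of large numbers and a change of measure, w.h.p. over $(Y_p,Y_i)$,

$$\mathbb P(\hat I_{\{i,j\}}>\tau\mid Y_p,Y_i)\ge\tfrac12e^{-6\rho^2n}\ge\tfrac12d^{-6/7}.$$

These events are conditionally independent over $j$. So all but $o_p(d)$ leaves have at least $d^{1/8}$ partners with empirical mutual information above $\tau$. The graph of such pairs thus has $o_p(d)$ components.

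It follows that the Chow-Liu tree has only $o_p(d)$ edges of weight at most $\tau$, and therefore only $o_p(k)$ true edges. The output of CLThres is a subset of this tree. ∎
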